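\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\hH}{\widehat{\mathbf{H}}}
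\newcommand{\vb}{\mathbf{b}}\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vm}{\mathbf{m}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Bellman Equation of Pilot-Free Control: Counterexamples and a Short Proof for Exogenous Channel Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that acts over a fading channel can learn the channel from the response of the plant. The main theorem of Tang, Li, Stavrou, and Kountouris asserts that this \emph{pilot-free} problem has a quadratic value function and an optimal control law given by a Riccati equation. We show that the theorem is false as stated, so that no proof at full strength exists. For a stable plant with nonsingular noise, a temporally correlated channel, and an explicit nondegeneracy condition, the asserted Bellman equation fails. The asserted law is then strictly suboptimal if the predictor starts at the channel mean. It is also suboptimal from a random start if the channel correlation has modulus below one and the control weight is large. We next give a short, self-contained proof of a corrected theorem, which assumes that the control does not influence the channel information and that the Riccati inequality has a bounded solution. One completion of squares yields existence, uniqueness, optimality, and stability, and the original formulas become exact for a surrogate model without learning. Finally, we refute the accompanying existence theorem for the coupled algebraic Riccati equation (CARE) and replace its conditions by one that is necessary and sufficient for solvability.
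\end{abstract}

\section{Introduction}

\subsection{Background}
\IEEEPARstart{I}{n} a wireless networked control system, each command is multiplied by a fading gain before it reaches the actuator. The gain is usually measured with pilots. Tang, Li, Stavrou, and Kountouris~\cite{tang} propose to use the commands themselves for this purpose: a Kalman filter predicts the channel from the state transitions, and the controller adapts to the prediction. Their main result, \cite[Theorem~2]{tang}, identifies the optimal controller through a Riccati equation indexed by the predicted channel. A companion result, \cite[Theorem~4]{tang}, concerns a quantized form of that equation.

The proof of the main result combines backward induction, a reversal of time, and two results imported from other papers. A direct verification would be simpler, but it meets an obstacle: the next prediction is random, and its distribution depends on the present command. We are thus led to ask: \emph{For which information structures is the Riccati controller optimal, and how little is needed to prove it?}

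\subsection{Prior Art}
Linear quadratic control with random coefficients is well understood when the control does not affect what is known about them. Independent coefficients are treated in~\cite{dekoning,du}, finite Markov chains in~\cite{costa}, and chains on Borel spaces in~\cite{figueiredo}. In particular, Du, Meng, and Zhang~\cite{du} use the monotonicity of the Riccati map and relate its solvability to well-posedness. Our corrected theorem is of this classical type, and we claim no novelty for its ingredients. Completion of squares and monotone iteration are standard. The uniqueness argument is Krasnosel'skii's argument for concave operators~\cite{kras}, and a similar inequality underlies relaxed dynamic programming~\cite{lincoln}. Our counterexample for the CARE is an instance of the uncertainty threshold principle~\cite{athans}.

When the control also generates information, the problem belongs to dual control~\cite{feldbaum}, where caution must be weighed against probing~\cite{barshalom}. A controller that is only cautious may stop acting, and therefore stop learning. This is the turn-off phenomenon~\cite{astrom}, and it drives our suboptimality results. A dual effect alone does not prove that a given law is suboptimal~\cite{wang}, so we construct a better policy. Blocks that begin with a probe are also used in~\cite{maynard}, for action-dependent observations.

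\subsection{Main Contributions}
We do not prove \cite[Theorem~2]{tang} at full strength, because it is false. We establish the following instead.

\begin{itemize}
\item[1)] \textbf{A short proof of a corrected theorem.} If the channel information is exogenous and the Riccati inequality has a bounded solution, a quadratic Bellman equation holds and its minimizer is optimal and stabilizing (Theorem~\ref{thm:exo}). The proof needs no finite-horizon problem, no policy iteration, and no external result on Riccati equations. It gives the formulas of~\cite{tang} unchanged for a surrogate model (Corollary~\ref{cor:sur}).

\item[2)] \textbf{Disproof in the pilot-free model.} For the class of stable plants in Theorem~\ref{thm:false}, the Bellman equation of~\cite{tang} fails. The associated law is suboptimal under the exact initialization of the filter. It is also suboptimal under the random initialization if the channel correlation has modulus below one and the control weight is large.

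\item[3)] \textbf{Exact solvability condition for the CARE.} Neither condition of \cite[Theorem~4]{tang} implies solvability. Theorem~\ref{thm:care} gives a necessary and sufficient condition, proves uniqueness, and recovers stability of each mode under an additional monotonicity assumption.
\end{itemize}

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\vx\|_{\bP}^2=\vx^H\bP\vx$, and $\one_i$ for the $i$th unit vector. The set $\mathbb{S}_+^n$ consists of the Hermitian positive semidefinite $n\times n$ matrices. Inequalities between matrix-valued functions hold pointwise. A matrix is Schur if its spectral radius is below one.

\section{System Model}
This section describes the plant and the two information structures to be compared.

\subsection{Dynamic Plant}
The state $\vx_k\in\mathbb{C}^S$ and the command $\vu_k\in\mathbb{C}^N$ satisfy
\begin{align}\label{eq:plant}
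\vx_{k+1}=\bA\vx_k+\bB\bH_{k+1}\vu_k+\ve_k,
\end{align}
where $\bA$ and $\bB$ are real, $\bH_{k+1}$ is the channel matrix, and $\vx_0\sim\CN(\zero,\sigma_x^2\bI)$ with $\sigma_x>0$. The independent vectors $\ve_k\sim\CN(\zero,\Omega)$ combine receiver and process noise, so that $\Omega=\sigma_n^2\bB\bB^T+\mathbf{W}$ in the notation of~\cite{tang}. The controller keeps a channel information state $\theta_k$. Its information $\cF_k$ includes $\vx_j$ and $\theta_j$ for $j\le k$, and a policy chooses each $\vu_k$ to be $\cF_k$-measurable.

\subsection{Pilot-Free Channel Prediction}\label{sec:pf}
We take the model of~\cite{tang} with unit channel power and the identity subcarrier assignment. Thus $\bH_k=\Diag(\vh_k)$ and
\begin{align}
\vh_{k+1}=\alpha\vh_k+\sqrt{1-\alpha^2}\,\mathbf{v}_k,\qquad \alpha\in[-1,1],
\end{align}
where $\vh_0,\mathbf{v}_k\sim\CN(\zero,\bI)$, and all of $\vx_0,\vh_0,\mathbf{v}_k,\ve_k$ are independent. Assume $\Omega\succ\zero$. With $\bU_k=\Diag(\vu_k)$, the controller observes
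\[
\vy_k=\vx_{k+1}-\bA\vx_k=\bB\bU_k\vh_{k+1}+\ve_k .
\]
The prediction $\vm_k$ of $\vh_{k+1}$ and the filter covariance $\Sigma_k$ obey
\begin{align}
\bG_k&=\Sigma_k\bU_k^H\bB^T(\bB\bU_k\Sigma_k\bU_k^H\bB^T+\Omega)^{-1},\nonumber\\
\vm_{k+1}&=\alpha\big(\vm_k+\bG_k(\vy_k-\bB\bU_k\vm_k)\big),\label{eq:kf}\\
\Sigma_{k+1}&=\alpha^2(\bI-\bG_k\bB\bU_k)\Sigma_k+(1-\alpha^2)\bI,\nonumber
\end{align}
with $\Sigma_0=\bI$. Hence $\zero\preceq\Sigma_k\preceq\bI$. Here $\theta_k=(\vm_k,\Sigma_k)$, and $\cF_k$ is generated by $\vm_0,\vx_0,\dots,\vx_k$.

In~\cite{tang}, the prediction is defined as a conditional mean, which gives the \emph{exact initialization} $\vm_0=\zero$. Algorithm~1 of that paper instead draws $\vm_0\sim\CN(\zero,\bI)$. We call such an independent draw the \emph{random initialization}, and we treat both.

\subsection{Exogenous Channel Prediction}
Let $\theta_k$ take values in a Borel space $\Theta$. We call the model \emph{exogenous} if there is a transition law $p$ such that, under every policy,
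\begin{itemize}
\item given $\cF_k$, the pair $(\bH_{k+1},\theta_{k+1})$ has law $p(\cdot\,|\,\theta_k)$;
\item $\ve_k$ is independent of $(\cF_k,\bH_{k+1},\theta_{k+1})$.
\end{itemize}
We write $\E_\theta$ for expectation over $(\bH,\theta')\sim p(\cdot\,|\,\theta)$ and assume $\E_\theta\|\bH\|^2<\infty$. Here $\bH$ need not be diagonal, and $\Omega$ may be singular.

\section{Linear Systems over Fading Channels}
In this section, we state the assertion of~\cite{tang}, prove its exogenous counterpart, and then return to the pilot-free model.

\subsection{Problem Formulation}
Let $c(\vx,\vu)=\|\vx\|_{\bQ}^2+\|\vu\|_{\bR}^2$ with $\bQ,\bR\succ\zero$, and put $c_k=c(\vx_k,\vu_k)$.

\begin{problem}[Optimal Control]\label{prob}
Minimize over all policies $\pi$ the average cost
\[
J(\pi)=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\E[c_k].
\]
The infimum is denoted by $J^*$.
\end{problem}

With $\hH=\Diag(\vm)$, the Riccati equation of~\cite{tang} reads
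\begin{align}
\bP(\vm,\Sigma)&=\bQ+\bA^T\bP_+\bA\nonumber\\
&\quad-\bA^T\bP_+\bB\hH\bM^{-1}\hH^H\bB^T\bP_+\bA,\label{eq:ric}\\
\bM&=\bR+\hH^H\bB^T\bP_+\bB\hH+\Tr(\bB^T\bP_+\bB\Sigma)\bI,\nonumber
\end{align}
where $\bP_+=\bP(\alpha\vm,\tau(\Sigma))$. The argument $\Sigma$ of $\bP$ is suppressed in~\cite{tang}. Treating it as a fixed parameter corresponds to $\tau=\mathrm{id}$. To cover other readings, we allow any Borel map $\tau$ of $\mathbb{S}_+^N$ into itself. The associated bias and control law are
\begin{align}\label{eq:law}
\rho(\theta)=\Tr(\bP_+\Omega),\quad
\vu^*=-\bM^{-1}\hH^H\bB^T\bP_+\bA\vx .
\end{align}

\begin{claim}[{\cite[Theorem~2]{tang}}]\label{claim}
If \eqref{eq:ric} has a unique positive definite solution, defined for all $\vm$, then the following hold in the pilot-free model.
\begin{itemize}
\item[(a)] The function $V(\vx,\theta)=\|\vx\|^2_{\bP(\theta)}$ satisfies
\begin{align}\label{eq:bell}
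&\rho(\theta_k)+V(\vx_k,\theta_k)\nonumber\\
&\quad=\min_{\vu_k}\E[c_k+V(\vx_{k+1},\theta_{k+1})\,|\,\cF_k].
\end{align}
\item[(b)] The law $\vu^*$ attains this minimum and solves Problem~\ref{prob}.
\item[(c)] Under $\vu^*$, $\limsup_n\frac1n\sum_{k<n}\E[\rho(\theta_k)]=J^*$.
\end{itemize}
\end{claim}

When $\bA$ is Schur, we write
\[
\Pi=\sum_{j\ge0}(\bA^j)^T\bQ\bA^j=\bQ+\bA^T\Pi\bA,\qquad J^\circ=\Tr(\Pi\Omega).
\]
The number $J^\circ$ is the cost of the policy $\vu_k\equiv\zero$.

\subsection{Solution to Problem~\ref{prob} with Exogenous Prediction}
\noindent\textbf{Optimal solution and plant stability.}
A \emph{kernel} is a bounded Borel map $\bP:\Theta\to\mathbb{S}_+^S$. For a kernel $\bP$, define the following functions of $\theta$:
\begin{align*}
\bM_{\bP}&=\bR+\E_\theta[\bH^H\bB^T\bP(\theta')\bB\bH],\\
\bL_{\bP}&=\E_\theta[\bH^H\bB^T\bP(\theta')]\bA,\qquad
\bK_{\bP}=-\bM_{\bP}^{-1}\bL_{\bP},\\
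\cT\bP&=\bQ+\bA^T\E_\theta[\bP(\theta')]\bA-\bL_{\bP}^H\bM_{\bP}^{-1}\bL_{\bP}.
\end{align*}

\begin{theorem}[Bellman Equation with Exogenous Prediction]\label{thm:exo}
Consider an exogenous model in which some kernel $\bY$ satisfies $\cT\bY\preceq\bY$. Then exactly one kernel $\bP$ satisfies $\cT\bP=\bP$, and $\bQ\preceq\bP\preceq\bY$. Conclusions (a)--(c) hold with
\[
\rho(\theta)=\Tr(\E_\theta[\bP(\theta')]\Omega),\qquad \vu_k^*=\bK_{\bP}(\theta_k)\vx_k .
\]
Moreover, $\sup_k\E\|\vx_k\|^2<\infty$ under $\vu^*$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exo}.
\end{IEEEproof}

The hypothesis on $\bY$ is also necessary for a fixed point to exist, since a fixed point can serve as $\bY$. If $\bA$ is Schur, it holds with $\bY\equiv\Pi$.

\noindent\textbf{A model solved by the original formulas.}
Define the \emph{surrogate model} as the exogenous model with
\[
\theta=(\vm,\Sigma),\quad \theta'=(\alpha\vm,\tau(\Sigma)),\quad \bH=\Diag(\vm)+\bZ,
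\]
where the columns of $\bZ$ are independent $\CN(\zero,\Sigma)$ vectors. Its predictor is never corrected by an observation. Since
\begin{align}\label{eq:trace}
\E[\bZ^H\bX\bZ]=\Tr(\bX\Sigma)\bI
\end{align}
for every fixed $\bX$, the equation $\cT\bP=\bP$ is exactly \eqref{eq:ric}, and the bias and law of Theorem~\ref{thm:exo} are exactly \eqref{eq:law}.

\begin{corollary}[The Original Riccati Equation]\label{cor:sur}
Equation \eqref{eq:ric} has a positive semidefinite solution if and only if $\bA$ is Schur. In that case:
\begin{itemize}
\item[(1)] Exactly one such solution $\bP$ is bounded, and $\bQ\preceq\bP\preceq\Pi$.
\item[(2)] There is no other positive semidefinite solution if $\bA$ is nilpotent, or if $|\alpha|=1$ and $\tau=\mathrm{id}$.
\item[(3)] Conclusions (a)--(c) hold for $\bP$ in the surrogate model.
\end{itemize}
In particular, Claim~\ref{claim} is true when the pilot-free model is replaced by the surrogate model.
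\end{corollary}
\begin{IEEEproof}
Iterating \eqref{eq:ric} at $\vm=\zero$ gives $\bP(\zero,\Sigma)\succeq\sum_{j<n}(\bA^j)^T\bQ\bA^j$ for all $n$, so $\bA$ is Schur. Conversely, Theorem~\ref{thm:exo} with $\bY\equiv\Pi$ gives $\bP$ and (3). Applied to the countable forward orbit of a point $\theta$, it also shows that every solution bounded on that orbit agrees there with $\bP$. This proves (1). If $|\alpha|=1$ and $\tau=\mathrm{id}$, all orbits are finite. If $\bA$ is nilpotent, iterating $\bP(\theta)\preceq\bQ+\bA^T\bP(\theta')\bA$ bounds every solution by $\Pi$. This proves (2).
\end{IEEEproof}

\subsection{Problem~\ref{prob} with Pilot-Free Prediction}
By Corollary~\ref{cor:sur}, the hypothesis of Claim~\ref{claim} can hold only for stable plants. We therefore look for counterexamples among them.

\begin{theorem}[Failure of Claim~\ref{claim}]\label{thm:false}
In the pilot-free model of Section~\ref{sec:pf}, suppose that $\bA$ is Schur, $\alpha\ne0$, and $\bB^T\Pi\bA^2\ne\zero$. Let $\bP$ be the bounded solution of \eqref{eq:ric}, and let $\rho$ and $\vu^*$ be given by \eqref{eq:law}.
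\begin{itemize}
\item[(1)] Under either initialization, \eqref{eq:bell} fails at $k=0$ with positive probability.
\item[(2)] We have $J^*<J^\circ$. Under the exact initialization, $\vu_k^*=\zero$ and $\rho(\theta_k)=J^\circ$ for all $k$, so (b) and (c) both fail.
\item[(3)] If $|\alpha|<1$, there is an $r$, independent of $\bR$, such that $J(\vu^*)>J^*$ under the random initialization whenever $\bR\succeq r\bI$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:false}.
\end{IEEEproof}

The condition $\bB^T\Pi\bA^2\neq\zero$ holds, for example, when $\bA$ is invertible and $\bB\ne\zero$. Section~\ref{sec:ex} gives instances that meet the uniqueness hypothesis of Claim~\ref{claim} even if unbounded solutions are admitted.

\begin{remark}[The Step That Fails]
The backward induction in \cite[Appendix~A]{tang} evaluates the next value function at $\alpha\vm_k$ instead of $\vm_{k+1}$. This discards the innovation in \eqref{eq:kf}, through which the command acts as a pilot. Separately, for a diagonal channel error with covariance $\Sigma$, the expectation in \eqref{eq:trace} has entries $[\bX]_{ij}[\Sigma]_{ji}$, which in general differs from the trace form when $N>1$. Theorem~\ref{thm:false} includes $N=1$, so correcting the trace term alone would not repair the claim.
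\end{remark}

\begin{remark}[A Lower Bound on the Pilot-Free Cost]
Revealing $\vh_k$ to the controller at slot $k$ can only lower the optimal cost, and it yields an exogenous model with $\theta_k=\vh_k$. If $\bA$ is Schur, Theorem~\ref{thm:exo} provides the kernel $\bP_{\rm d}$ of that model and gives $J^*\ge\E[\Tr(\bP_{\rm d}(\vh_0)\Omega)]$.
\end{remark}

\subsection{The Quantized Riccati Equation}
In~\cite{tang}, predictions are assigned to finitely many bins $\ell$ with diagonal representatives $\hH_\ell$, and $\ell'$ denotes the bin of $\alpha\hH_\ell$. The CARE is \eqref{eq:ric} with $(\bP,\bP_+,\hH,\Sigma)$ replaced by $(\bP_\ell,\bP_{\ell'},\hH_\ell,\bar\Sigma)$. For unit channel power, $\bar\Sigma=\bar\sigma\bI$ with $\bar\sigma\ge1$. By \eqref{eq:trace}, the CARE is the equation $\cT\bP=\bP$ of the exogenous model with $\theta=\ell$, $\theta'=\ell'$, and $\bH=\hH_\ell+\bZ$.

Theorem~4 of~\cite{tang} asserts that a unique stabilizing solution exists under either of two conditions. The first is that one gain $\bF$ makes every $\bA+\bB\hH_\ell\bF$ Schur. The second is that every $(\bA,\bB\hH_\ell)$ is stabilizable and $(\bA,\bQ^{1/2})$ is detectable. Neither condition involves $\bar\Sigma$, and Section~\ref{sec:ex} shows that they are insufficient even together.

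\begin{theorem}[Existence and Uniqueness for the CARE]\label{thm:care}
The CARE has a positive semidefinite solution if and only if there are $\bY_\ell\succeq\zero$ and $\bF_\ell$ such that, for all $\ell$,
\begin{align}\label{eq:ms}
\bY_\ell&\succ(\bA+\bB\hH_\ell\bF_\ell)^H\bY_{\ell'}(\bA+\bB\hH_\ell\bF_\ell)\nonumber\\
&\quad+\Tr(\bB^T\bY_{\ell'}\bB\bar\Sigma)\bF_\ell^H\bF_\ell .
\end{align}
The solution $\bP$ is then unique and positive definite. Suppose in addition that, for every $\ell$, we have $\hH_{\ell'}=\hH_\ell\bD_\ell$ with $\|\bD_\ell\|\le1$ and $\bD_\ell^H\bR\bD_\ell\preceq\bR$. Then every $\bA+\bB\hH_\ell\bK_{\bP}(\ell)$ is Schur.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:care}.
\end{IEEEproof}

The additional assumption holds if $\bR$ is diagonal and no entry of $\hH_{\ell'}$ exceeds the corresponding entry of $\hH_\ell$ in modulus.

\section{Numerical Examples}\label{sec:ex}
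In each example, $(\bA,\bB)$ is controllable, as required in~\cite{tang}, and we take $\bQ=\mathbf{W}=\bI$ and $\sigma_n=1$.

\subsection{Counterexamples for the Bellman Equation}
Let $S=N=3$, $\alpha=0.95$, $\bB=\bI$, and
\[
\bA=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix}.
\]
Then $\Pi=\Diag(3,2,1)$ and $\bB^T\Pi\bA^2\ne\zero$. Since $\bA$ is nilpotent, \eqref{eq:ric} has exactly one positive definite solution for every $\tau$ and $\bR$, by Corollary~\ref{cor:sur}. Thus the hypothesis of Claim~\ref{claim} holds, and all three parts of Theorem~\ref{thm:false} apply. For parts (1) and (2), the scalar system $\bA=1/2$, $\bB=\bR=1$ with $\alpha=1$ and $\tau=\mathrm{id}$ is already a counterexample.

\subsection{Counterexample for the CARE}
Let $S=N=1$, $\bA=a$, and $\bB=\bR=1$. A nonnegative solution of the CARE satisfies
\begin{align*}
p_\ell&=1+a^2p_{\ell'}\frac{1+\bar\sigma p_{\ell'}}{1+(\bar\sigma+|\hH_\ell|^2)p_{\ell'}}
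\ge1+\frac{a^2p_{\ell'}}{1+|\hH_\ell|^2}.
\end{align*}
If $a^2\ge1+\max_\ell|\hH_\ell|^2$, then $p_\ell\ge1+p_{\ell'}$ for every $\ell$, which is impossible at an index minimizing $p_\ell$. Yet the second condition of \cite[Theorem~4]{tang} holds for every quantizer with nonzero representatives.

To satisfy the first condition as well, take the quantizer of~\cite{tang} with one radial bin and one sector. Its regions are $|\vm|\le3$ and $|\vm|>3$. Choose the representatives $3$ and $4$, and let $a=5$. The common gain $-10/7$ gives the closed-loop values $\pm5/7$, but $25\ge1+16$, so there is no solution.

\section{Conclusions and Future Work}
The Riccati formulas of~\cite{tang} solve a model in which the predictor does not learn. For that model, and for every exogenous model whose Riccati inequality has a bounded solution, optimality follows from one completion of squares. In the pilot-free model the asserted theorem is false, because probing has a value that the formulas omit.

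We have not determined the optimal pilot-free policy, nor whether \eqref{eq:law} always keeps the pilot-free loop stable, as asserted in \cite[Theorem~3]{tang}. Both questions are left for future work. Our results do not bear on the nonlinear design or the simulations in~\cite{tang}.

\appendices

\section{Proof of Theorem~\ref{thm:exo}}\label{app:exo}
Expanding both sides shows that, for every kernel $\bP$,
\begin{align}\label{eq:square}
&c(\vx,\vu)+\E_\theta\|\bA\vx+\bB\bH\vu\|^2_{\bP(\theta')}\nonumber\\
&\qquad=\|\vx\|^2_{(\cT\bP)(\theta)}+\|\vu-\bK_{\bP}(\theta)\vx\|^2_{\bM_{\bP}(\theta)} .
\end{align}
Thus $\|\vx\|^2_{\cT\bP}$ is the minimum of the left side over $\vu$. It follows that $\cT$ is monotone. Since $c\ge tc+(1-t)\|\vx\|_{\bQ}^2$, it also follows that
\begin{align}\label{eq:conc}
\cT(t\bP)\succeq t\,\cT\bP+(1-t)\bQ,\qquad 0\le t\le1 .
\end{align}

\emph{Existence:} The kernels $\cT^n\zero$, $n\ge1$, increase from $\bQ$ and stay below $\bY$. Their pointwise limit $\bP$ is a fixed point, by dominated convergence in the definition of $\cT$. As $\bP$ is bounded, we may fix $\varepsilon\in(0,1]$ with $\varepsilon\bP\preceq\bQ$.

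\emph{Uniqueness:} Let the kernel $\widetilde{\bP}$ be another fixed point, and let $t$ be the largest number in $[0,1]$ with $\widetilde{\bP}\succeq t\bP$. By \eqref{eq:conc},
\[
\widetilde{\bP}\succeq\cT(t\bP)\succeq\big(t+(1-t)\varepsilon\big)\bP,
\]
so $t=1$. Exchanging the two kernels gives $\widetilde{\bP}=\bP$.

\emph{Bellman equation:} Put $V_k=V(\vx_k,\theta_k)$. The noise $\ve_k$ adds $\rho(\theta_k)$ to the conditional mean of $V_{k+1}$, so \eqref{eq:square} becomes
\begin{align}\label{eq:step}
\E[c_k+V_{k+1}|\cF_k]=\rho(\theta_k)+V_k+\|\vu_k-\vu_k^*\|^2_{\bM_{\bP}(\theta_k)} .
\end{align}
This proves \eqref{eq:bell}, with minimizer $\vu_k^*$.

\emph{Stability:} We have $c_k\ge\varepsilon V_k$. Under $\vu^*$, \eqref{eq:step} therefore gives $\E V_{k+1}\le(1-\varepsilon)\E V_k+\sup\rho$. Hence $\E V_k$ is bounded, and so is $\E\|\vx_k\|^2$ because $\bP\succeq\bQ$.

\emph{Optimality:} Let $\mathcal{C}_n=\sum_{k<n}\E c_k$ and $\mathcal{R}_n=\sum_{k<n}\E\rho(\theta_k)$, and put $\bar\rho=\limsup\mathcal{R}_n/n$. By exogeneity, $\mathcal{R}_n$ does not depend on the policy. Under $\vu^*$, summing \eqref{eq:step} gives $\mathcal{C}_n\le\mathcal{R}_n+\E V_0$, so $J(\vu^*)\le\bar\rho$.

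Under any policy $\pi$ of finite cost, all $\E V_k\le\E c_k/\varepsilon$ are finite, and summing \eqref{eq:step} gives $\mathcal{R}_k\le\mathcal{C}_k+\E c_k/\varepsilon$. Average this over $n\le k<n+j$. Since $\mathcal{R}_k$ and $\mathcal{C}_k$ are nondecreasing,
\[
\mathcal{R}_n\le\Big(1+\frac1{\varepsilon j}\Big)\mathcal{C}_{n+j}.
\]
Divide by $n$, let $n\to\infty$, and then let $j\to\infty$. We obtain $\bar\rho\le J(\pi)$, which proves (b) and (c).\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}
Choose a column $\vb=\bB\one_i$ such that $\vd^H=\vb^T\Pi\bA^2$ is nonzero. The letter $C$ denotes positive constants that depend only on the model data and may change from line to line.

\emph{Two estimates:} Let $\Delta=\Pi-\bP\succeq\zero$. By \eqref{eq:ric}, $\bP_+\preceq\Pi$, and $\bM\succeq\bR$, the matrix $\Delta(\vm,\Sigma)-\bA^T\Delta(\alpha\vm,\tau(\Sigma))\bA$ has norm at most $C\|\vm\|^2$. Since $\Delta$ is bounded and $\sum_j\|\bA^j\|^2<\infty$, iteration gives
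\begin{align}\label{eq:up}
\|\Delta(\vm,\Sigma)\|\le C\|\vm\|^2 .
\end{align}
For the operator $\cT$ of the surrogate model, $\bP=\cT\bP\preceq\cT\Pi$. That is, $\Delta\succeq\bL_\Pi^H\bM_\Pi^{-1}\bL_\Pi$, where $\bL_\Pi=\hH^H\bB^T\Pi\bA$. If $\Sigma\preceq\bI$, then $\bM_\Pi\preceq C(1+\|\vm\|^2)\bI$. Keeping only the $i$th entry of $\bL_\Pi\bA\vx$, we obtain
\begin{align}\label{eq:low}
\|\bA\vx\|^2_{\Delta(\vm,\Sigma)}\ge\phi(\vm)|\vd^H\vx|^2,
\end{align}
where $\phi(\vm)=|[\vm]_i|^2/\big(C(1+\|\vm\|^2)\big)$.

\emph{Proof of (1):} Condition on $\vx_0=\vx$ and $\vm_0=\vm$ with $\|\vm\|\le1$, and try the command $\vu_0=\one_i$. Then $\vy_0=\vb[\vh_1]_i+\ve_0$ does not depend on $(\vx,\vm)$. By \eqref{eq:kf}, $\vm_1$ is a linear function of $(\vm,\vy_0)$, and $[\vm_1]_i$ is Gaussian with variance $\alpha^2\vb^T(\vb\vb^T+\Omega)^{-1}\vb>0$. Hence $\E\phi(\vm_1)$ is positive and continuous in $\vm$, and so is at least some $\eta>0$ on the unit ball.

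Expand $V(\bA\vx+\vy_0,\theta_1)$ and use \eqref{eq:low} and $\bP\preceq\Pi$. The right side of \eqref{eq:bell} is then at most
\[
\|\vx\|_\Pi^2-\eta|\vd^H\vx|^2+C(1+\|\vx\|).
\]
By \eqref{eq:up}, the left side is at least $\|\vx\|^2_\Pi-C\|\vm\|^2\|\vx\|^2$. The two sides therefore differ on the open set where $\|\vm\|<1$ and
\[
\eta|\vd^H\vx|^2>C(1+\|\vx\|+\|\vm\|^2\|\vx\|^2).
\]
This set contains $(t\vd,\zero)$ for large $t$, so it has positive probability under either initialization. Since \eqref{eq:low} is uniform in $\Sigma\preceq\bI$, the conclusion persists if $\Sigma_0$ replaces $\Sigma_1$ in $V(\vx_1,\theta_1)$.

\emph{Proof of (2):} If $\vm_k=\zero$, then $\vu_k^*=\zero$, so $\bG_k=\zero$ and $\vm_{k+1}=\zero$. Under the exact initialization, the law thus never acts, and $\rho(\theta_k)=J^\circ$ by \eqref{eq:up}. It remains to construct a policy of cost below $J^\circ$.

Put $\vz_k=\bB\bH_{k+1}\vu_k$. When the second moments are finite, \eqref{eq:plant} and $\Pi=\bQ+\bA^T\Pi\bA$ give
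\begin{align}\label{eq:excess}
&\E\big[c_k+\|\vx_{k+1}\|_\Pi^2-\|\vx_k\|_\Pi^2\big]=J^\circ+\E\xi_k,\\
&\xi_k=\|\vu_k\|_{\bR}^2+\|\vz_k\|_\Pi^2+2\re(\vz_k^H\Pi\bA\vx_k).\nonumber
\end{align}
Fix $t>0$. For each $k$ divisible by $3$, let $\zeta=\vd^H\ve_k$, let $\chi$ be the indicator of $\{|\zeta|>t\}$, and let
\[
s=[\vh_{k+2}]_i+\vb^T\ve_{k+1}/\|\vb\|^2 .
\]
The policy $\pi_t$ waits, probes after a large disturbance, and then corrects:
\[
\vu_k=\zero,\quad \vu_{k+1}=\chi\one_i,\quad
\vu_{k+2}=-\alpha\chi\,\bar s\,\frac{\zeta}{|\zeta|}\one_i .
\]
It depends only on observed states, because $\ve_k=\vy_k$, and $s=\vb^T\vy_{k+1}/\|\vb\|^2$ when $\chi=1$. We have $\E\|\vz_j\|^2\le C$ uniformly in $j$ and $t$. As $\bA$ is Schur, Minkowski's inequality gives $\E\|\vx_j\|^2\le C$ as well.

Now $\xi_k=0$. In $\xi_{k+1}+\xi_{k+2}$, substitute
\begin{align*}
\vx_{k+1}&=\bA\vx_k+\ve_k,\\
\vx_{k+2}&=\bA^2\vx_k+\bA\ve_k+\vz_{k+1}+\ve_{k+1},
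\end{align*}
and note that $\ve_k$ is independent of $(\vx_k,\vh_{k+2},\vh_{k+3},\ve_{k+1})$. Two terms contain $\ve_k$ explicitly. The first, $2\re(\vz_{k+1}^H\Pi\bA\ve_k)$, has mean zero because $\E\vh_{k+2}=\zero$. The second is
\[
2\re(\vz_{k+2}^H\Pi\bA^2\ve_k)=-2\alpha\chi|\zeta|\re\big(s\,\overline{[\vh_{k+3}]_i}\big),
\]
and its mean is $-2\alpha^2\E[\chi|\zeta|]\le-2\alpha^2t\,\E\chi$. Every other term is bounded in modulus by $\chi$ times a function of $(\vx_k,\vh_{k+2},\vh_{k+3},\ve_{k+1})$ with mean at most $C$. Summing \eqref{eq:excess} yields
\[
J(\pi_t)\le J^\circ+\tfrac13(C-2\alpha^2t)\Pr(|\zeta|>t),
\]
with $C$ independent of $t$. The variable $\zeta$ is Gaussian with variance $\vd^H\Omega\vd>0$, so $J(\pi_t)<J^\circ$ for large $t$. We fix such a $t$.

\emph{Proof of (3):} We show that a small initial prediction turns the law off with high probability. Let $\bR\succeq r\bI$ with $r\ge1$. In this part, the constants $C$ and $C_1$ do not depend on $\bR$.

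From \eqref{eq:kf}, $\|\bG_k\|\le C\|\vu_k\|$. Also $\bG_k\Omega\bG_k^H\preceq\Sigma_k\preceq\bI$, so $\|\bG_k\|\le C$ and $\|\bG_k\bB\bU_k\|\le C\|\vu_k\|$. Under \eqref{eq:law}, therefore,
\begin{align*}
\|\vu_k\|&\le (C/r)\|\vm_k\|\|\vx_k\|,\\
\|\vm_{k+1}\|&\le|\alpha|\|\vm_k\|\\
&\quad+C|\alpha|\|\vu_k\|(\|\vm_k\|+\|\vh_{k+1}\|+\|\ve_k\|).
\end{align*}
Let $\vx_k^\circ$ be the uncontrolled state with the same $\vx_0$ and noise, and put
\[
g_k=(1+\|\vx_k^\circ\|)(1+\|\vh_{k+1}\|+\|\ve_k\|).
\]
There is a $C_1\ge1$ such that, whenever $\|\vm_k\|\le1$ and $\|\vx_k-\vx_k^\circ\|\le1$,
\begin{align}\label{eq:small}
\|\vm_{k+1}\|&\le|\alpha|(1+C_1g_k/r)\|\vm_k\|,\nonumber\\
\|\vz_k\|&\le C_1g_k\|\vm_k\| .
\end{align}
Define
\begin{align*}
\gamma_k&=\prod_{j<k}|\alpha|(1+C_1g_j/r),\\
\Gamma&=C_1\Big(\sup_{j\ge0}\|\bA^j\|\Big)\sum_{k\ge0}g_k\gamma_k .
\end{align*}
Up to an exponentially decaying transient, $(\vx_k^\circ,\vh_{k+1},\ve_k)$ is a stationary moving average of independent Gaussian vectors. By the ergodic theorem, $\frac1n\sum_{k<n}g_k$ converges almost surely to a finite constant $\bar g$. Choose $r\ge1$ with $C_1\bar g/r<\log(1/|\alpha|)$. Then, almost surely, $\gamma_k$ decays exponentially and $g_k=O(k)$, so $\Gamma<\infty$.

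We have $\gamma_k\le\Gamma$ and $\vx_k-\vx_k^\circ=\sum_{j<k}\bA^{k-1-j}\vz_j$. If $\Gamma\|\vm_0\|\le1$, induction with \eqref{eq:small} thus gives, for all $k$,
\[
\|\vm_k\|\le\gamma_k\|\vm_0\|\le1,\qquad
\|\vx_k-\vx_k^\circ\|\le\Gamma\|\vm_0\|\le1 .
\]
Let $\mathcal{E}=\{\|\vm_0\|\le\delta^2\}$ with $0<\delta\le1$. This event has positive probability and is independent of $\Gamma$ and the uncontrolled trajectory. On $\mathcal{E}\cap\{\Gamma\le1/\delta\}$, we have $\|\vx_k-\vx_k^\circ\|\le\delta$ for all $k$. The fourth moments of $\vx_k^\circ$ are bounded, so the Cauchy--Schwarz inequality gives
\[
\E[c_k\,|\,\mathcal{E}]\ge\E\|\vx_k^\circ\|_{\bQ}^2-C\delta-C\Pr(\Gamma>1/\delta)^{1/2}.
\]
Since $\E\|\vx_k^\circ\|^2_{\bQ}\to J^\circ>J(\pi_t)$, we have $\liminf_k\E[c_k|\mathcal{E}]>J(\pi_t)$ for small $\delta$.

The policy $\pi_t$ ignores $\vm_0$, so its cost given $\mathcal{E}$ is still $J(\pi_t)$. If $J(\vu^*)<\infty$, following $\pi_t$ on $\mathcal{E}$ and $\vu^*$ elsewhere therefore costs strictly less than $J(\vu^*)$. If $J(\vu^*)=\infty$, the zero policy is already better.\hfill$\blacksquare$

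\section{Proof of Theorem~\ref{thm:care}}\label{app:care}
By \eqref{eq:square} and \eqref{eq:trace}, $\|\vx\|^2_{(\cT\bY)_\ell}$ is the minimum over $\vu$ of
\begin{align*}
f_\ell(\vu)&=c(\vx,\vu)+\|\bA\vx+\bB\hH_\ell\vu\|^2_{\bY_{\ell'}}\\
&\quad+\Tr(\bB^T\bY_{\ell'}\bB\bar\Sigma)\|\vu\|^2 .
\end{align*}

\emph{Solvability:} A solution $\bP$ satisfies \eqref{eq:ms} with $\bY=\bP$ and $\bF_\ell=\bK_{\bP}(\ell)$, because $\bQ\succ\zero$. Conversely, given \eqref{eq:ms}, scale $\bY$ until the difference between the two sides dominates $\bQ+\bF_\ell^H\bR\bF_\ell$ for every $\ell$. The choice $\vu=\bF_\ell\vx$ then shows that $\cT\bY\preceq\bY$. Theorem~\ref{thm:exo} gives a unique solution, with $\bP\succeq\bQ$.

\emph{Stability of each mode:} Suppose that $\bY_\ell\preceq\bY_{\ell'}$ for all $\ell$. The assumptions on $\bD_\ell$ give $f_\ell(\bD_\ell\vu)\le f_{\ell'}(\vu)$ term by term, so $(\cT\bY)_\ell\preceq(\cT\bY)_{\ell'}$. Starting from $\bY=\zero$ and passing to the limit $\bP=\lim\cT^n\zero$, we get $\bP_\ell\preceq\bP_{\ell'}$. With $\bA_\ell=\bA+\bB\hH_\ell\bK_{\bP}(\ell)$, it follows that
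\[
\bP_{\ell'}\succeq\bP_\ell\succeq\bQ+\bA_\ell^H\bP_{\ell'}\bA_\ell .
\]
Evaluating this inequality at an eigenvector of $\bA_\ell$ shows that its eigenvalue has modulus below one.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{tang} M.~Tang, Z.~Li, P.~A. Stavrou, and M.~Kountouris, ``Pilot-free optimal control over wireless networks: A control-aided channel prediction approach,'' arXiv:2602.21752, 2026.

\bibitem{dekoning} W.~L. De~Koning, ``Infinite horizon optimal control of linear discrete time systems with stochastic parameters,'' \emph{Automatica}, vol.~18, no.~4, pp.~443--453, 1982.

\bibitem{du} K.~Du, Q.~Meng, and F.~Zhang, ``A Q-learning algorithm for discrete-time linear-quadratic control with random parameters of unknown distribution: Convergence and stabilization,'' arXiv:2011.04970, 2020.

\bibitem{costa} O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. London: Springer, 2005.

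\bibitem{figueiredo} O.~L.~V. Costa and D.~Z. Figueiredo, ``LQ control of discrete-time jump systems with Markov chain in a general Borel space,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~9, 2015.

\bibitem{kras} M.~A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}. Groningen: Noordhoff, 1964.

\bibitem{lincoln} B.~Lincoln and A.~Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~8, pp.~1249--1260, 2006.

\bibitem{athans} M.~Athans, R.~Ku, and S.~B. Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~22, no.~3, pp.~491--495, 1977.

\bibitem{feldbaum} A.~A. Feldbaum, ``Dual control theory. I,'' \emph{Autom. Remote Control}, vol.~21, 1960.

\bibitem{barshalom} Y.~Bar-Shalom and E.~Tse, ``Caution, probing, and the value of information in the control of uncertain systems,'' \emph{Ann. Econ. Soc. Meas.}, vol.~5, no.~3, pp.~323--337, 1976.

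\bibitem{astrom} K.~J. {\AA}str{\"o}m and B.~Wittenmark, ``Problems of identification and control,'' \emph{J. Math. Anal. Appl.}, vol.~34, pp.~90--113, 1971.

\bibitem{wang} Y.~Wang, Y.~Ju, and H.~Hjalmarsson, ``Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem,'' arXiv:2610.30034, 2026.

\bibitem{maynard} L.~Maynard-Zhang, S.~Choi, Y.~Sattar, Y.~Jedra, S.~Dean, and M.~Fazel, ``Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations,'' arXiv:2610.33412, 2026.
\end{thebibliography}

\end{document}
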